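\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Value of Surrogacy for Inference with Text Annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When human coders see nothing but a text, the text is a surrogate for its annotation. \citet{nakamura} proposed using this property to obtain smaller standard errors than prediction-powered inference. In this paper, I determine how large the gain can be. Suppose that $m$ out of $n$ texts can be annotated and that the coding rule belongs to a class of VC dimension $d$. The text distributions of the two groups being compared are within total variation distance $s$ and are otherwise arbitrary. For the least favorable class, and up to absolute constants, surrogacy multiplies the variance due to incomplete annotation by
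\[
\min\{1,\ s^2+(md/n)\log(e+m/d)\}.
\]
One confidence interval attains this factor for all $s$ without a model for the surrogacy score, and no sequential choice of texts improves on it. For small effects, the number of annotations needed to match a fully annotated corpus stops growing with the corpus and settles at order $d^2\log d$. When the rule is too complex to be learned from the annotations, I also obtain the exact minimax constant throughout the transition. Further results cover noisy coders and show that the same threshold arises for ordinary dictionary rules.
\end{abstract}

\section{Introduction}

A typical study of text has a large corpus and a small annotation budget. Structured variables, such as a speaker's party or a treatment assignment, are recorded for every document, while the concept of interest is coded by hand for only a few. Prediction-powered inference (PPI) and design-based supervised learning use the annotations to correct the errors of a classifier \citep{ppi,dsl}. Their intervals are valid, but their width is governed by the annotated sample, however large the corpus is.

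\citet{nakamura} pointed to a source of information that these methods leave unused. If coders are blind to the structured variables, those variables are related to the annotation only through the text. That paper's Surrogate Representation Inference (SRI) therefore replaces group membership, in the correction term, by its estimated probability given the text. The guarantee for SRI assumes that this probability, the surrogacy score, is learned consistently and at a sufficient rate. Blind coding does not imply that assumption. It has remained open how much precision blind coding itself can deliver, and how large a corpus is needed to obtain it.

In this paper, I answer both questions. Consider $n$ texts, $m$ annotations, and a coding rule from a class of VC dimension $d$. Let $s$ be the total variation distance between the text distributions of the two groups, and put
\begin{equation}\label{eq:V}
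r=\min\Bigl\{1,\frac dm\Bigr\},\qquad D=d\log\frac er,\qquad
V(s)=\frac rm\,\min\Bigl\{1,\ s^2+\frac{mD}{n}\Bigr\}.
\end{equation}
For the least favorable class, the squared length of the shortest valid confidence interval is of order $1/n+V(s)$. This holds for all values of the four parameters, with no logarithmic gap. The term $1/n$ would remain if every text were annotated. The factor $r/m$ is the additional variance of PPI with an optimally trained classifier. The last factor is the value of surrogacy. It is small exactly when the groups write similar texts and \emph{the number of texts per annotation, $n/m$, greatly exceeds the complexity $D$ of the coding rule}.

Section~\ref{sec:example} explains why classical efficiency theory does not settle the question. Section~\ref{sec:perfect} gives the estimator, the lower bound, and the exact constant. Section~\ref{sec:noisy} allows noisy annotations, Section~\ref{sec:dictionary} treats dictionary rules, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

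\medskip
\noindent\textbf{Related Literature.}
Efficiency bounds with surrogates are studied by \citet{athey}, \citet{kallus}, \citet{nakamura}, and \citet{liu}. The estimators attaining them rely on convergence of nuisance estimates. \citet{zrnic} and \citet{mozer} reduce variance by choosing which units to annotate, and my main lower bound allows every such design. That a restriction involving an unstructured variable may be unusable without further assumptions goes back to \citet{robins}.

The closest minimax results concern other models. \citet{caiguo} and \citet{guo} find remainder terms of order complexity divided by sample size in sparse linear regression. \citet{gu} obtain optimal rates when one nuisance function cannot be estimated, and \citet{hu} characterize the risk of black-box estimation in the partially linear model. Like these last two papers, I take the worst case over classes of a given complexity. To my knowledge, no earlier result determines the trade-off between corpus size and annotation budget in Equation~\eqref{eq:V}.

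The proofs adapt three existing ideas. The weights balance a function class, as in augmented minimax linear estimation \citep{hirshberg} and universal adaptability \citep{kim}. The lower bound uses soft covering from information theory \citep{wyner,han}, in a uniform form inspired by \citet{goldfeld}. The bounded normal mean problem is the standard tool for combining an unbiased estimator with a possibly biased one \citep{bickel,armstrong}. Here the bound on the bias is determined by the corpus and is not supplied by the analyst.

\medskip
\noindent\textbf{Contribution of this paper.}
First, I construct an interval that exploits surrogacy while leaving the relation between texts and structured variables unrestricted (Theorem~\ref{thm:upper}). Second, I prove that it is optimal among all sequential annotation designs (Theorem~\ref{thm:lower}), which determines the annotation budget needed to match full annotation (Corollary~\ref{cor:budget}). Third, I compute the exact share of the gain that survives at the threshold when the rule cannot be learned (Theorem~\ref{thm:exact}). Finally, I find the corresponding rate for noisy coders (Theorem~\ref{thm:noisy}) and show that the threshold arises already for linear classifiers (Proposition~\ref{prop:dictionary}).

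\section{Motivating Example: Two Standard Errors for One Corpus}\label{sec:example}

\citet{nakamura} reanalyzes the congressional speeches on immigration collected by \citet{card}. There are $n=248{,}616$ texts and $m=3{,}643$ annotations. Treating machine labels as correct gives a standard error of $0.003$ for the partisan difference in tone. Correcting their bias raises it to $0.020$. The question behind SRI is how much of this gap can be closed by blind coding.

The semiparametric efficiency bound cannot answer it. With perfect annotations, the label is a deterministic function of the text. The true outcome regression then equals the label, and the annotation term of the efficient influence function \citep[Theorem~1]{nakamura} is identically zero. The bound is thus the variance under full annotation, for any positive annotation rate. The whole gap comes from not knowing the coding rule, so the analysis has to account for the cost of learning it.

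\section{The Value of Surrogacy with Perfect Annotations}\label{sec:perfect}

Throughout, $3\le m\le n$ and $d\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. I assume the usual measurability conditions for function classes.

\subsection{Assumptions and quantity of interest}

The corpus consists of $n$ independent copies $(A_i,Y_i)$ of a pair $(A,Y)$ with law $P$. Here $Y$ is a text, and $A\in[-1,1]$ is a known function of the structured variables. Each text has a label $L_i\in\{-1,1\}$. The target, and the estimate that full annotation would produce, are
\[
\tau=\E[AL],\qquad \tau_n=\frac1n\sum_{i=1}^nA_iL_i .
\]
In a balanced experiment with binary treatment $T$, the choice $A=2T-1$ gives
\[
\tau=\P(L=1\mid T=1)-\P(L=1\mid T=0).
\]
With covariates and a known propensity score bounded away from zero and one, rescaled inverse probability weights give a multiple of the covariate-adjusted contrast.

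\begin{assumption}[Blind Coding]\label{as:coding}
$L_i=g(Y_i)$ for an unknown rule $g$ in a known class $\cG$ of VC dimension at most $d$.
\end{assumption}

\begin{assumption}[Annotation Budget]\label{as:budget}
The analyst sees the corpus and requests at most $m$ labels. Each request may depend on the corpus, earlier answers, and independent randomization.
\end{assumption}

Let $a(y)=\E[A\mid Y=y]$. Blind coding gives the surrogacy identity $\tau=\E[a(Y)g(Y)]$. In a balanced experiment, $(1+a)/2$ is the surrogacy score, and $\E|a(Y)|$ is the total variation distance between treated and control texts. For $s\in[0,1]$, define
\[
\cP(\cG,s)=\{(P,g):\ g\in\cG,\ \E|a(Y)|\le s\}.
\]
Nothing else is assumed about $a$ or the distribution of texts. In particular, $\cP(\cG,1)$ places no restriction on $P$.

\begin{definition}[Attainable Precision]
An interval is \emph{honest} if it covers $\tau$ with probability at least $0.95$ throughout $\cP(\cG,1)$. Let $\ell(\cG,s)$ be the infimum, over annotation designs and honest intervals, of the maximal expected length on $\cP(\cG,s)$. Let $R(\cG,s)$ be the infimum, over designs and estimators, of the maximal mean squared error on $\cP(\cG,s)$.
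\end{definition}

\subsection{Estimation and inference}

Identify functions of the text with their values on the corpus. Write $\ip uv=n^{-1}\sum_iu_iv_i$, $\|u\|_1=n^{-1}\sum_i|u_i|$, and $\|u\|_2^2=\ip uu$. Any vector $\gamma$ splits $\tau_n$ into two parts:
\[
\tau_n=\ip{A-\gamma}{g}+\ip{\gamma}{g}.
\]
The second part is cheap to estimate if $\gamma$ is small. The first needs no further annotation if it is nearly the same for all plausible rules. Both properties can be checked on the corpus.

I use the optimal learner of \citet{hanneke}. Given $k$ independent texts from any distribution, labeled by any $g\in\cG$, it returns a classifier $\hat g$ whose misclassification probability satisfies
\begin{equation}\label{eq:pac}
\P\{\mathrm{err}(\hat g)>C(d+x)/k\}\le e^{-x}\qquad\text{for all }x>0 .
\end{equation}
With $k=\lfloor m/3\rfloor$ and all sampling done with replacement, the procedure has four steps.
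\begin{enumerate}
\item Annotate $k$ uniformly drawn texts and train $\hat g_1$ on them.
\item Let $\hat\gamma\in\mathbb R^n$ minimize
\begin{equation}\label{eq:F}
F(\gamma)=I(\gamma)+\|\gamma\|_1\sqrt{\frac rm},\qquad
I(\gamma)=\max_{h\in\cG}\frac{|\ip{A-\gamma}{h-\hat g_1}|}{1+\|h-\hat g_1\|_1/r},
\end{equation}
and write $\hat F=F(\hat\gamma)$.
\item Annotate $2k$ texts drawn with probabilities proportional to $|\hat\gamma_i|$. Train $\hat g_2$ on the first $k$, and call the remaining indices $i_1,\dots,i_k$.
\item Report
\begin{equation}\label{eq:est}
\hat\tau=\ip{A-\hat\gamma}{\hat g_1}+\ip{\hat\gamma}{\hat g_2}
+\frac{\|\hat\gamma\|_1}{k}\sum_{j=1}^k\sign(\hat\gamma_{i_j})\{L_{i_j}-\hat g_2(Y_{i_j})\}.
\end{equation}
If $\hat\gamma=0$, omit Step 3 and the last two terms.
\end{enumerate}

The vector $\hat\gamma$ plays the role of a scalar surrogate representation. It need not converge to $a$. It only has to leave a residual that is nearly uncorrelated with the plausible errors of the classifier. The choice $\gamma=A$ gives a PPI estimator and is always available.

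\begin{theorem}[Validity and Precision]\label{thm:upper}
Under Assumptions~\ref{as:coding} and~\ref{as:budget}, there is an absolute constant $C_0$ such that the interval $\hat\tau\pm C_0(\hat F+n^{-1/2})$ is honest. For every $s$ and every element of $\cP(\cG,s)$, its expected length is at most $C\{1/n+V(s)\}^{1/2}$, and
\[
\E(\hat\tau-\tau_n)^2\le C\,V(s).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The procedure does not use $s$. Whenever $V(s)=o(1/n)$, it reproduces the full-annotation estimate up to $o_p(n^{-1/2})$.

\subsection{Optimality and the annotation budget}

\begin{theorem}[Minimax Rates]\label{thm:lower}
For all $n,m,d$ and $s\in[0,1]$,
\[
\sup_{\cG}\ell(\cG,s)^2\asymp\frac1n+V(s),\qquad
\sup_{\cG}R(\cG,s)\asymp\min\Bigl\{s^2,\ \frac1n+V(s)\Bigr\},
\]
where the suprema are over classes of VC dimension at most $d$. The lower bounds hold already for balanced experiments.
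\end{theorem}

The proof is in Appendix~\ref{app:lower}. The additional $s^2$ for point estimation reflects only that $|\tau|\le s$, so that zero is a good estimate when $s$ is known to be tiny.

The threshold comes from a count of information. If the coding rule were entirely random, each text would carry an independent label and surrogacy would be useless. A list of $e^{cD}$ random rules imitates an entirely random rule until the data contain about $D$ nats of information about it. An association that is barely visible in $m$ annotations contributes about $1/m$ nats per text, and hence $n/m$ nats over the corpus. The imitation therefore succeeds until $n/m$ reaches order $D$.

In this construction, both the label and the surrogacy score are functions of two bits of the text. Thus the existence of a low-dimensional surrogate representation in the sense of \citet{nakamura} does not lower the threshold. By Theorem~\ref{thm:upper}, an arbitrarily complicated surrogacy score does not raise it.

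If coders could see $A\in\{-1,1\}$, it would be part of the object being coded, and $s$ would equal one. Hence $V(1)=r/m$ is the benchmark without blinding.

\begin{corollary}[Annotation Budget]\label{cor:budget}
Let
\[
m^*=\min\bigl\{n,\ \sqrt{nd},\ d^2\log(ed)+s\sqrt{nd}\bigr\}.
\]
\begin{enumerate}
\item[(a)] If $m\ge m^*$, then $\ell(\cG,s)\le C/\sqrt n$ for every class of VC dimension at most $d$.
\item[(b)] If $\ell(\cG,s)\le K/\sqrt n$ for every such class, then $m\ge c_Km^*$, where $c_K>0$ depends only on $K$.
\item[(c)] Every class of infinite VC dimension has $\ell(\cG,0)\ge c/\sqrt m$ for all $n$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:budget}. Without blinding, the required budget grows as $\sqrt{nd}$. With blinding and $s=O(n^{-1/2})$, it stays bounded as the corpus grows. Parts (a) and (c) show that a bounded budget suffices if and only if the VC dimension is finite. In particular, some restriction on the coding rule is indispensable.

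\subsection{The exact constant at the threshold}

For an exact calculation, I measure complexity by $H=\log|\cG|$ and take $H\gg m$, so that the annotations cannot identify the rule. Let $A\in\{-1,1\}$, and let the $m$ annotated texts be drawn uniformly with replacement. Under this design, the relevant effect size is $\E[a(Y)^2]$. Write $R_2(\cG,s)$ for the minimax mean squared error over $g\in\cG$ and all $P$ with $\E[a(Y)^2]\le s^2$.

Define the minimax risk for a bounded normal mean,
\[
R_{\rm N}(B)=\inf_\delta\sup_{|\vartheta|\le B}\E\{\delta(\vartheta+Z)-\vartheta\}^2,\qquad Z\sim\mathcal N(0,1).
\]
This function is continuous and increases from zero to one. It lies between $0.8B^2/(1+B^2)$ and $B^2/(1+B^2)$ \citep{donoho}.

\begin{theorem}[Exact Minimax Risk]\label{thm:exact}
Fix $s\in(0,1)$. If $m\to\infty$, $H/m\to\infty$, and $mH/n\to\kappa\in(0,\infty)$, then
\[
m\sup_{|\cG|\le e^H}R_2(\cG,s)\ \longrightarrow\ s^2+(1-s^2)\,R_{\rm N}(\sqrt{2\kappa}).
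\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. On this scale, averaging $A_iL_i$ over the annotations has worst-case variance $1$. Averaging $a(Y_i)L_i$, which requires the true surrogacy score, has worst-case variance $s^2$. Exactly the fraction $1-R_{\rm N}(\sqrt{2\kappa})$ of this difference can be recovered from the corpus.

\section{Extension: The Value of Surrogacy with Noisy Annotations}\label{sec:noisy}

Now suppose that each annotation of a text $y$ is a fresh random sign with mean $\mu(y)$, drawn independently of everything else. The function $\mu$ belongs to a known class $\cF$ of $[-1,1]$-valued functions, so disagreement among coders may depend on the text. A text may be annotated repeatedly, and $m$ counts all annotations. The target is the contrast in mean annotations, $\tau=\E[A\mu(Y)]$. When errors are non-differential and $\E A=0$, it is proportional to the contrast in true labels. Define $\ell(\cF,s)$ as before.

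\begin{theorem}[Minimax Rate with Noisy Annotations]\label{thm:noisy}
For all $n,m$, $H\ge1$, and $s\in[0,1]$,
\[
\sup_{|\cF|\le e^H}\ell(\cF,s)^2\ \asymp\ \frac1n+\frac1m\min\Bigl\{1,\ s^2+\frac{H\min(m,H)}{n}\Bigr\}.
\]
One procedure attains the upper bound for all $s$.
\end{theorem}

The proof is in Appendix~\ref{app:noisy}. For $m\le H$, the threshold is again $n\asymp mH$. For larger budgets it stays at $n\asymp H^2$. Coder noise keeps the variance of PPI at order $1/m$ even after the regression has been learned, which leaves more for surrogacy to remove.

\section{Application: Dictionary Coding Rules}\label{sec:dictionary}

The class that produces the threshold in Theorem~\ref{thm:lower} is chosen at random. I now show that a familiar class behaves in nearly the same way. Let a text be a possibly empty list of at most $j$ words $w_l\in\{1,\dots,d\}$, each with a sign $u_l$ that records negation. A dictionary $\beta\in\{-1,1\}^d$ assigns the label
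\[
g_\beta(y)=\sign\Bigl(\sum_lu_l\beta_{w_l}\Bigr),\qquad \sign(0)=1 .
\]
These are linear classifiers on signed word counts, and their VC dimension is at most $d$.

\begin{proposition}[Dictionary Rules]\label{prop:dictionary}
Let $j$ be odd with $3\le j\le\sqrt d$, and put $r_j=\min\{1,d^{1-1/j}/(40jm)\}$. Suppose that the annotated texts are drawn uniformly. Then every interval that is honest over dictionary rules has expected length at least
\[
c\,\Bigl\{\frac{r_j}{j}\min\Bigl(\frac1m,\frac dn\Bigr)\Bigr\}^{1/2}
\]
in some balanced experiment in which the treatment has no effect on the text.
\end{proposition}

The proof is in Appendix~\ref{app:dictionary}. Together with the universal $n^{-1/2}$ lower bound, the case $j=3$ matches Theorem~\ref{thm:upper} at $s=0$ up to a constant whenever $m\le d^{2/3}$. Taking $j\asymp\log d$ matches the squared length within a factor $C\log^3d$ for all $m$. In the construction, the single linear score $\sum_lu_l\beta_{w_l}$ is an exact surrogate representation.

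For the corpus of Section~\ref{sec:example}, $n/m\approx68$. Even if the true rule were linear in a $768$-dimensional embedding, $D$ would be about $2{,}000$, placing the threshold near seven million texts. This comparison ignores constants and concerns the worst case, so it does not show that any reported interval is wrong. It does suggest that a gain at this corpus size needs a justification beyond blind coding and the dimension of the classifier.

\section{Conclusion}\label{sec:conclusion}

I have determined the minimax value of the surrogacy created by blind coding. It becomes available when the number of texts per annotation exceeds the complexity of the coding rule, and it then requires no model for the surrogacy score. For small effects, a fixed number of annotations can deliver the precision of an arbitrarily large, fully annotated corpus.

Three limitations remain. The lower bounds concern least favorable classes and dictionary rules, and other classes may be easier. The quantity $\hat F$ adapts to the class and corpus at hand, but I do not claim that it is optimal for each of them. Second, minimizing Equation~\eqref{eq:F} is a linear program with constraints for every labeling that $\cG$ induces on the corpus, and I do not claim that it can be solved efficiently. Third, validity rests on the class containing the coding rule, which PPI does not require. Corollary~\ref{cor:budget}(c) shows that an assumption of this kind cannot be avoided.

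\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:upper} (Validity and Precision)}\label{app:upper}

\noindent\textbf{STEP 1: Coverage.}
Let $\xi=1+\|g-\hat g_1\|_1/r$. Given the corpus, $\hat g_1$ is trained on independent draws from the empirical distribution of texts. Equation~\eqref{eq:pac}, together with $k\ge m/5$ and $\mathrm{err}\le1$, gives
\begin{equation}\label{eq:xi}
\E[\xi^2\mid\text{corpus}]\le C .
\end{equation}
Likewise, given the corpus and the first batch, the error of $\hat g_2$ under the sampling distribution of Step 3 has mean at most $Cr$.

Given also $\hat g_2$, the last two terms of Equation~\eqref{eq:est} have total mean $\ip{\hat\gamma}{g}$ and variance at most $4\|\hat\gamma\|_1^2\,\mathrm{err}(\hat g_2)/k$. Since $g\in\cG$, the first term differs from $\ip{A-\hat\gamma}{g}$ by at most $\xi I(\hat\gamma)$. Therefore
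\begin{equation}\label{eq:cond}
\E[(\hat\tau-\tau_n)^2\mid\text{corpus, first batch}]\le C\xi^2\hat F^2 .
\end{equation}
Hence $\E[(\hat\tau-\tau_n)^2/\hat F^2]\le C$, with $0/0=0$. Also $\E(\tau_n-\tau)^2\le1/n$. Two applications of Markov's inequality prove honesty for a large enough $C_0$.

\medskip
\noindent\textbf{STEP 2: Imbalance of the true score.}
Condition on the texts and the first batch. By blind coding, this does not reveal anything further about the $A_i$. The variables $\zeta_i=\hat g_1(Y_i)\{A_i-a(Y_i)\}$ are therefore independent, centered, and bounded by two. With $E_h=\{i:h(Y_i)\ne\hat g_1(Y_i)\}$,
\[
\ip{A-a}{h-\hat g_1}=-\frac2n\sum_{i\in E_h}\zeta_i,\qquad \|h-\hat g_1\|_1=\frac{2|E_h|}{n}.
\]
The sets $E_h$ have VC dimension at most $d$. By \citet{haussler}, their indicators can be covered by at most $e(d+1)(2e/x^2)^d$ balls of $\|\cdot\|_2$-radius $x\le1$. Adjoin the empty set. Dudley's inequality for sub-Gaussian processes \citep[Section~2.2]{vw} then gives, for $0<u\le1$,
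\[
\biggl(\E\max_{|E_h|\le un}\Bigl|\frac1n\sum_{i\in E_h}\zeta_i\Bigr|^2\biggr)^{1/2}
\le\frac C{\sqrt n}\int_0^{\sqrt u}\sqrt{d\log(e/x)}\,dx
\le C\sqrt{\frac{ud\log(e/u)}n}.
\]
For $u=\min(1,2^jr)$, this is at most $C2^{j/2}\sqrt{rD/n}$. If $j\ge1$ and $2^{j-1}r<|E_h|/n\le2^jr$, the denominator in $I$ is at least $2^j$. Summing over these shells and the sets with $|E_h|\le rn$ yields
\begin{equation}\label{eq:Ia}
\E[I(a)^2\mid\text{texts, first batch}]\le CrD/n .
\end{equation}

\medskip
\noindent\textbf{STEP 3: Precision.}
By minimality, $\hat F\le F(A)\le\sqrt{r/m}$ and $\hat F\le I(a)+\|a\|_1\sqrt{r/m}$. Moreover, $\E\|a\|_1^2\le s^2+1/n$, and $\xi$ is a function of the texts and the first batch. Equations~\eqref{eq:xi} and~\eqref{eq:Ia} imply
\[
\E[\xi^2\hat F^2]\le C\min\Bigl\{\frac rm,\ \frac{rD}n+\frac rm\Bigl(s^2+\frac1n\Bigr)\Bigr\}\le CV(s).
\]
Equation~\eqref{eq:cond} gives the error bound, and $\xi\ge1$ gives the length bound. \qed

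\subsection{Lemmas for the Lower Bounds}\label{app:lemmas}

In this subsection, $Y$ is uniform on $[N]=\{1,\dots,N\}$ and $A$ is a sign. An \emph{instance} $\theta=(a,\mu)$ specifies the conditional means of $A$ and of an annotation. Perfect annotation means $\mu=g$.

I allow a procedure to query any point of $[N]$, whether or not it occurs in the corpus. Its \emph{transcript} consists of exactly $m$ queries and answers $(y_j,l_j)$. With perfect annotations and $N\ge m$, the queries may be taken to be distinct. A procedure is extended arbitrarily to answer sequences that are impossible under its class. Total variation bounds are proved for deterministic procedures and extend to randomized ones by conditioning on the seed. For a prior $\Pi$ on instances, $\M_\Pi$ is the marginal law of the corpus and transcript.

Any such construction can be turned into a balanced experiment. Draw an independent fair sign $U$ and replace $(A,Y,L)$ by $(UA,(Y,U),UL)$. This leaves $\tau$, $|a|$, the cardinality and VC dimension of the class, and the information in the data unchanged.

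\begin{lemma}[Two Priors]\label{lem:two}
Let $\Pi_0$ and $\Pi_1$ be supported on $\cP(\cG,s)$ and $\cP(\cG,1)$, respectively. Suppose that $\tau\le t$ under $\Pi_0$, that $\tau\ge t+\delta$ under $\Pi_1$, and that $\TV(\M_{\Pi_0},\M_{\Pi_1})\le1/2$ for every procedure. Then $\ell(\cG,s)\ge0.4\delta$. If $\Pi_1$ is also supported on $\cP(\cG,s)$, then $R(\cG,s)\ge\delta^2/16$.
\end{lemma}

\begin{proof}
Under $\M_{\Pi_0}$, an honest interval meets $(-\infty,t]$ with probability at least $0.95$ and meets $[t+\delta,\infty)$ with probability at least $0.45$. It meets both with probability at least $0.4$. For the second claim, the test that compares an estimator with $t+\delta/2$ errs with probability at least $1/4$ under one of the priors.
\end{proof}

The next lemma shows that the corpus does not help when the rule is entirely random.

\begin{lemma}[Unrestricted Rules]\label{lem:random}
Let $z(1),\dots,z(N)$ be independent Bernoulli$(q)$ variables with $0<q\le1/2$. For $0\le\epsilon\le1/2$, let $\M_\epsilon$ be the law of the data when
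\[
a=\epsilon(z-q),\qquad \mu=\lambda(2z-1).
\]
Put $\nu=q$ if $\lambda=1$, and $\nu=\lambda^2$ if $0<\lambda\le1/2$. If $\omega=n\epsilon^2/\sqrt N\le1$, then in either case every procedure satisfies
\[
\TV(\M_0,\M_\epsilon)\le C\omega+C\sqrt{m\nu(\epsilon^2+\omega)} .
\]
\end{lemma}

\begin{proof}
Let $n_y$ count the occurrences of $y$ in the corpus. For $x\ge1$,
\[
\E[n_y(n_y-1)x^{n_y}]=n(n-1)N^{-2}x^2\{1+(x-1)/N\}^{n-2}.
\]
Since $n\epsilon^2\le N$, it follows that for each fixed $K$,
\begin{equation}\label{eq:collision}
\epsilon^4\sum_y\E[n_y(n_y-1)e^{Kn_y\epsilon^2}]\le C_K\omega^2 .
\end{equation}

Consider first the corpus alone. Given the texts, the blocks $(A_i:Y_i=y)$ are independent under both laws. Let $z,z'$ be independent Bernoulli$(q)$ variables. The $\chi^2$ divergence of block $y$ from its law under $\M_0$ is
\[
\E\{1+\epsilon^2(z-q)(z'-q)\}^{n_y}-1\le n_y(n_y-1)\epsilon^4e^{n_y\epsilon^2},
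\]
because the linear term has mean zero. Kullback--Leibler (KL) divergence is additive and bounded by $\chi^2$. Equation~\eqref{eq:collision} and Pinsker's inequality thus bound the total variation between the corpus laws by $C\omega$.

Now condition on the corpus. Under both laws, the $z(y)$ remain independent. Their log odds under $\M_\epsilon$ exceed those under $\M_0$ by
\[
t_y=\sum_{i:Y_i=y}\log\frac{1+\epsilon(1-q)A_i}{1-\epsilon qA_i}.
\]
Put $x_y=t_y^2e^{|t_y|}$. I claim that, after any history, a query at $y$ contributes at most $\nu x_y$ to the KL divergence of $\M_0$ from $\M_\epsilon$.

If $\lambda=1$, a repeated query contributes zero, and a new one contributes
\[
\log\{1+q(e^{t_y}-1)\}-qt_y\le q(e^{t_y}-1-t_y)\le qx_y .
\]
If $\lambda\le1/2$, Bayes' rule preserves the difference $t_y$ in log odds. The two posterior probabilities of $z(y)=1$ therefore differ by at most $|t_y|/4$. The two answer probabilities lie in $[1/4,3/4]$ and differ by at most $\lambda|t_y|/4$, so their divergence is at most $\lambda^2t_y^2$. This proves the claim. The conditional divergence of the whole transcript is thus at most $m\nu\max_yx_y$.

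Under $\M_0$ and given the texts, the summands of $t_y$ are independent, are bounded by $2\epsilon$, and have means at most $\epsilon^2$ in absolute value. If $n_y\le1$, then $x_y\le C\epsilon^2$. Otherwise, Hoeffding's inequality and Cauchy--Schwarz give $\E[x_y^2\mid n_y]\le Cn_y^2\epsilon^4e^{Cn_y\epsilon^2}$. By Equation~\eqref{eq:collision},
\[
\E\max_yx_y\le C\epsilon^2+\Bigl(\E\sum_{y:n_y\ge2}x_y^2\Bigr)^{1/2}\le C(\epsilon^2+\omega).
\]
The joint total variation is at most that of the corpus laws plus the $\M_0$-average of the conditional total variation. Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

The last lemma replaces the random rule by a short list. It must hold uniformly over procedures, because the analyst may choose the design after seeing the list.

Fix $b\in(-1,1)$ and $q\in(0,1)$. Under the reference law $\Q$, let $A$ have mean $b$ and be independent of $Y$, and let each answer independently equal one with probability $q$. For every procedure, the likelihood ratio of the instance $\theta$ with respect to $\Q$ is the same function of the corpus and transcript:
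\begin{equation}\label{eq:LR}
\Lambda_\theta=\prod_{i=1}^n\frac{1+a(Y_i)A_i}{1+bA_i}\ \prod_{j=1}^m\frac{1+\mu(y_j)l_j}{1+(2q-1)l_j}.
\end{equation}

\begin{lemma}[A Short List Imitates a Prior]\label{lem:list}
Draw $\theta_1,\dots,\theta_M$ independently from $\Pi$, and let $\hat\Pi$ be their empirical distribution. For each $J$, there is a nonnegative function $\Gamma$ of this list with $\E\Gamma^2\le Ce^Jm\log(2N)/M$ such that, simultaneously for all procedures,
\[
\TV(\M_\Pi,\M_{\hat\Pi})\le\P_\Pi(\Lambda_\theta>e^J)+\Gamma .
\]
Here $\P_\Pi$ draws $\theta$ from $\Pi$ and then draws the data from $\theta$.
\end{lemma}

\begin{proof}
Fix a corpus and a transcript, and let $f(\theta)=\Lambda_\theta\mathbf 1\{\Lambda_\theta\le e^J\}$. Write $\Pi f$ for its mean under $\Pi$. Since $f\ge0$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Chernoff's method give
\[
\P\Bigl(\Pi f-\hat\Pi f>x\sqrt{\Pi f^2/M}\Bigr)\le e^{-x^2/2}.
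\]
For each corpus, let $G$ be the maximum of $(\Pi f-\hat\Pi f)_+/\sqrt{\Pi f^2/M}$ over all $(2N)^m$ transcripts, with $0/0=0$. A union bound shows that $\E G^2\le2m\log(2N)+2$, where the expectation is over the list.

Since $\Pi f^2\le e^J\Pi\Lambda$ and $f\le\Lambda$, we have, for every corpus and transcript,
\[
(\Pi\Lambda-\hat\Pi\Lambda)_+\le\Pi(\Lambda-f)+G\sqrt{e^J\,\Pi\Lambda/M}.
\]
Integrate with respect to $\Q$. The left side gives the total variation, and the first term on the right gives $\P_\Pi(\Lambda_\theta>e^J)$. Because $\E_\Q\Pi\Lambda=1$, Cauchy--Schwarz bounds the last term by $\Gamma=(e^J\E_\Q G^2/M)^{1/2}$. Neither $G$ nor the law of the corpus depends on the procedure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Minimax Rates)}\label{app:lower}

The upper bounds follow from Theorem~\ref{thm:upper} and $|\tau|\le s$. For the lower bounds,
\[
\frac1n+V(s)\le\frac1n+\frac{s^2r}m+r\min\Bigl(\frac1m,\frac Dn\Bigr),
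\]
so it suffices to treat the three terms separately, each capped at $s^2$ in the case of $R$.

\medskip
\noindent\textbf{STEP 1: The term $1/n$.}
Fix any rule $g$ and compare $a=0$ with $a=\epsilon g$. Take $\epsilon=1/(2\sqrt n)$ for $\ell$, and the minimum of this and $s$ for $R$. The targets differ by $\epsilon$, and the $\chi^2$ divergence is $(1+\epsilon^2)^n-1<1$. Lemma~\ref{lem:two} applies.

\medskip
\noindent\textbf{STEP 2: The term $s^2r/m$.}
Let $N=24\max(m,d)$, and let $\cG$ contain all rules that equal one on at most $d$ points. Let $a\equiv s$, so that the corpus carries no information about the rule. Put $k=\lfloor\{d\max(m,d)/m\}^{1/2}\rfloor$, which lies in $[1,d]$. Let $\Pi_0$ and $\Pi_1$ be uniform on rules with exactly $d-k$ and $d$ positive points, respectively. The targets differ by $2sk/N\ge cs\sqrt{r/m}$.

After $t<m$ distinct queries with $x$ positive answers, the next answer is positive with probability $(d-k-x)/(N-t)$ under $\Pi_0$ and $(d-x)/(N-t)$ under $\Pi_1$. The KL divergence between these is at most $2k^2/\{N(d-x)\}$. Under $\Pi_0$, we have $d-x\ge1$, and $x$ is hypergeometric with mean and variance at most $d/4$. Chebyshev's inequality gives
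\[
\E\frac1{d-x}\le\frac2d+\P(x>d/2)\le\frac6d .
\]
The total divergence is at most $12mk^2/(Nd)\le1/2$. Pinsker's inequality and Lemma~\ref{lem:two} complete this step.

\medskip
\noindent\textbf{STEP 3: The term $r\min(1/m,D/n)$.}
We always have $rD\le d$, and $rD\le2$ if $m>d^3$. By Step 1, I may therefore assume that $m\le d^3$ and that $d$ exceeds a large absolute constant. Then $1/r\le d^2$ and $d\le D\le d^2$. Below, $o(1)$ refers to $d\to\infty$, uniformly in $n,m,s$.

Choose small absolute constants $c_1$ and $c_2\le c_1/4$. Set
\[
q=c_1r,\qquad N=d^{12},\qquad D'=d\log(1/q)\ge D,\qquad M=\lceil e^{D'/2}\rceil .
\]
Let $q\epsilon^2=c_2\min(1/m,D/n)$ for $\ell$, and $q\epsilon^2=c_2\min(1/m,D/n,s^2/q)$ for $R$. Since $mr\ge1$, we have $\epsilon\le1/2$.

Consider the two priors of Lemma~\ref{lem:random} with $\lambda=1$. Here $\omega\le D/(r\sqrt N)\le d^{-2}$ and $mq\omega\le mD/\sqrt N\le d^{-1}$. Hence
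\begin{equation}\label{eq:ideal}
\TV(\M_0,\M_\epsilon)\le C\sqrt{c_2}+o(1).
\end{equation}

Next I bound the likelihood ratio~\eqref{eq:LR}, with $b=0$, under each prior. The average $\bar z$ of $z$ exceeds $2q$ with probability at most $1/(Nq)=o(1)$. If $\bar z\le2q$, then $\E[a(Y)^2]\le3q\epsilon^2$. The corpus factor then has expectation $\{1+\E a(Y)^2\}^n\le e^{3c_2D}$ under $\theta$, so it exceeds $e^{D'/8}$ with probability $o(1)$.

With $x$ positive answers, the transcript factor is $q^{-x}(1-q)^{-(m-x)}\le q^{-x}e^{2mq}$. Since $mq\le c_1d$, this is at most $e^{D'/4}$ when $x\le d/8$. Under $\M_0$, the count $x$ is binomial with mean $mq$, so $\P(x>d/8)\le8c_1$. Equation~\eqref{eq:ideal} transfers this bound to $\M_\epsilon$. Thus, under either prior and for every procedure,
\begin{equation}\label{eq:tail}
\P_\Pi(\Lambda_\theta>e^{3D'/8})\le8c_1+C\sqrt{c_2}+o(1).
\end{equation}

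Draw independent copies $z_1,\dots,z_M$ of $z$, and let $\cG=\{2z_1-1,\dots,2z_M-1\}$. The following three properties hold together with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] For both priors, the quantity $\Gamma$ of Lemma~\ref{lem:list} with $J=3D'/8$ is $o(1)$. Indeed, $\E\Gamma^2\le Ce^{-d/8}d^3\log d$.
\item[(ii)] Only a fraction $o(1)$ of the list has $\bar z>2q$.
\item[(iii)] The VC dimension of $\cG$ is less than $d$. If $d$ points were shattered, then for each of them some member of the list would equal zero there and one on the other $d-1$ points. These $d$ members would be distinct. A union bound gives probability at most $(NMq^{d-1})^d\le(2d^{12}q^{d/2-1})^d=o(1)$.
\end{enumerate}

Fix such a list and discard its members with $\bar z>2q$. Let $\Pi_0$ and $\Pi_1$ draw $z$ uniformly from the remaining list and set $a=0$ and $a=\epsilon(z-q)$, respectively. Lemma~\ref{lem:list} and Equations~\eqref{eq:ideal} and~\eqref{eq:tail} give, for every procedure,
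\[
\TV(\M_{\Pi_0},\M_{\Pi_1})\le16c_1+C\sqrt{c_2}+o(1)\le\tfrac12 .
\]
Under $\Pi_0$, $\tau=0$. Under $\Pi_1$, the functions $a$ and $g$ have the same sign, so
\[
\tau=\E|a(Y)|=\epsilon\,\E|z(Y)-q|\in[q\epsilon,3q\epsilon].
\]
For the choice of $\epsilon$ made for $R$, we have $3q\epsilon\le3\sqrt{c_2}\,s\le s$. Lemma~\ref{lem:two} with $\delta=q\epsilon$ proves both bounds. \qed

\subsection{Proof of Corollary~\ref{cor:budget} (Annotation Budget)}\label{app:budget}

(a) If $m\ge\min(n,\sqrt{nd})$, then $V(s)\le r/m\le1/n$. If $m\ge d^2\log(ed)+s\sqrt{nd}$, then $s^2r/m\le1/n$. Also $rD\le2$, because $r\log(e/r)$ is increasing on $(0,1]$. In both cases $V(s)\le3/n$.

(b) In this part, constants may depend on $K$. Theorem~\ref{thm:lower} gives $V(s)\le C/n$. One possibility is $r/m\le C/n$, which implies $m\ge c\min(n,\sqrt{nd})$. Otherwise $rD\le C$ and $s^2r/m\le C/n$.

In the second case, $r\le C/d$, so $\log(e/r)\ge c\log(ed)$ and hence $r\le C/\{d\log(ed)\}$. Moreover, $d/m\le Cr$. This is immediate if $m\ge d$, and otherwise $r=1$ and $d=rD\le C$. It follows that $m\ge cd^2\log(ed)$ and $m\ge cs\sqrt{nd}$.

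(c) Apply Lemma~\ref{lem:random} on a shattered set of size $N$, with $q=1/2$, $\lambda=1$, and $\epsilon=c/\sqrt m$. For small $c$ and large $N$, the total variation is at most $1/2$. The targets are $0$ and $\epsilon/2$, so Lemma~\ref{lem:two} applies. \qed

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Minimax Risk)}\label{app:exact}

Let $B=\sqrt{2\kappa}$, and note that $m^2/n\to0$. I use the fact that the bounded normal mean problem has a finitely supported least favorable prior whose Bayes rule is minimax \citep{ghosh}. This rule is bounded and continuous.

\medskip
\noindent\textbf{STEP 1: Upper bound.}
Fix $B'>B$. For $\gamma\in[-1,1]^n$, write $v=\|A-\gamma\|_2$. Call $\gamma$ feasible if
\[
\|\gamma\|_2^2\le s^2+n^{-1/4},\qquad|\ip{A-\gamma}{\gamma}|\le n^{-1/4},\qquad
\max_{h\in\cG}|\ip{A-\gamma}{h}|\le\frac{B'v}{\sqrt m}.
\]
I first show that $\gamma=a$ is feasible with probability $1-o(1/m)$, uniformly over the model. Let $\sigma^2=\E\{A-a(Y)\}^2\ge1-s^2$. By Hoeffding's inequality, the first two conditions and $|v^2-\sigma^2|\le n^{-1/4}$ hold except with probability $Ce^{-c\sqrt n}$. For each $h$, the variable $\{A-a(Y)\}h(Y)$ is centered, is bounded by two, and has variance $\sigma^2$. For $B<B''<B'$, Bernstein's inequality gives
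\[
\P\Bigl(\max_h|\ip{A-a}{h}|>\frac{B''\sigma}{\sqrt m}\Bigr)
\le2\exp\Bigl\{H-(1+o(1))\frac{nB''^2}{2m}\Bigr\}=o(1/m),
\]
since $nB^2/(2m)\sim H\gg m$. This proves the claim.

If no vector is feasible, report zero. Otherwise choose a feasible $\gamma$ from the corpus alone. Let $X_1$ and $X_2$ be the averages of $\gamma_iL_i$ and $(A_i-\gamma_i)L_i$ over the annotated sample. With $\delta$ the minimax rule for the bound $B'$, report
\[
\tilde\tau=X_1+\frac v{\sqrt m}\,\delta\Bigl(\frac{\sqrt m\,X_2}v\Bigr).
\]

Condition on the corpus. The means of $X_1$ and $X_2$ are $\theta_1=\ip\gamma g$ and $\theta_2=\ip{A-\gamma}g$. They sum to $\tau_n$, and $|\sqrt m\,\theta_2/v|\le B'$. For one draw, the two variances are $\|\gamma\|_2^2-\theta_1^2$ and $v^2-\theta_2^2$. The covariance is $\ip{A-\gamma}\gamma-\theta_1\theta_2=o(1)$. Also $\|\gamma\|_2^2+v^2=1+o(1)$, so $v$ is bounded away from zero.

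Along any sequence of corpora, feasible vectors, and rules, pass to a subsequence on which these quantities and $\sqrt m\,\theta_2/v$ converge. By the central limit theorem, $\sqrt m(X_1-\theta_1)$ and $\sqrt m(X_2-\theta_2)/v$ converge to independent centered normal variables, the second with unit variance. Their fourth moments are bounded, and $\delta$ is bounded and continuous. Hence, uniformly,
\begin{align*}
m\,\E[(\tilde\tau-\tau_n)^2\mid\text{corpus}]
&\le\|\gamma\|_2^2+v^2R_{\rm N}(B')+o(1)\\
&\le s^2+(1-s^2)R_{\rm N}(B')+o(1).
\end{align*}
Finally, $m\E(\tau_n-\tau)^2\le m/n\to0$. Let $B'\downarrow B$.

\medskip
\noindent\textbf{STEP 2: The limit experiment for an unrestricted rule.}
Now fix $0<b<s$ and $0<B'<B$, and put $v=\sqrt{1-b^2}$ and $N=n^3$. Let $(u,\vartheta)$ range over a fixed finite set $\Theta\subset\mathbb R\times[-B',B']$. Under the prior $\Pi_{u,\vartheta}$, the signs $g(y)$ are independent with mean $u/\sqrt m$, and
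\[
a(y)=b+\frac{v\vartheta}{\sqrt m}\Bigl\{g(y)-\frac u{\sqrt m}\Bigr\}.
\]
Eventually $|a|\le s$. The average of $g$ over $[N]$ is $u/\sqrt m+O_p(N^{-1/2})$, so
\begin{equation}\label{eq:target}
\sqrt m\,\tau=bu+v\vartheta+o_p(1).
\end{equation}

With probability tending to one, all texts in the corpus are distinct and no index is annotated twice. On this event, the pairs $(A_i,L_i)$ are independent and identically distributed, and are independent of the texts. Each $A_i$ has mean $b$, so the unannotated units are ancillary. Relative to $(u,\vartheta)=(0,0)$, an annotated pair has likelihood ratio
\[
1+m^{-1/2}\{uL+\vartheta L(A-b)/v\}+O(1/m).
\]
The scores $L$ and $L(A-b)/v$ are centered and orthonormal. By local asymptotic normality, the experiment converges to the observation of $\mathcal N((u,\vartheta),I_2)$.

\medskip
\noindent\textbf{STEP 3: Reduction to $e^H$ rules.}
Consider Equation~\eqref{eq:LR} with this $b$ and $q=1/2$. Under each instance, the transcript factor is $2^m=e^{o(H)}$. The logarithm of the corpus factor is a sum of $n$ independent terms
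\[
\log\Bigl[1+\{a(Y_i)-b\}\frac{A_i-b}{v^2}\Bigr].
\]
A Taylor expansion shows that each has mean $\vartheta^2/(2m)+o(1/m)$ and variance $O(1/m)$, uniformly in $g$. Since $n/(2m)\sim H/B^2$, Chebyshev's inequality gives
\[
\log\Lambda_\theta=\{\vartheta^2/B^2+o_p(1)\}H .
\]
Choose $\eta>0$ with $(B'/B)^2<1-2\eta$. Apply Lemma~\ref{lem:list} to each $\Pi_{u,\vartheta}$ with $J=(1-2\eta)H$ and $M=\lceil e^{(1-\eta)H}\rceil$. Because $m\log(2N)=O(H\log H)$, there are lists whose mixtures are within $o(1)$ in total variation of those in Step 2. After discarding a fraction $o(1)$ of each list, Equation~\eqref{eq:target} holds with a uniform $o(1)$ remainder. The union $\cG$ of the lists eventually has at most $|\Theta|M\le e^H$ rules.

Place any prior on $\Theta$. The rescaled targets are bounded, so rescaled estimators may be truncated to a fixed interval. Changes of $o(1)$ in total variation and in the target then change the Bayes risk by $o(1)$. By the asymptotic representation theorem \citep[Theorem~9.3]{vdv}, $\liminf mR_2(\cG,s)$ is at least the Bayes risk for $bu+v\vartheta$ in the Gaussian experiment.

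Take independent least favorable priors for $u\in[-K,K]$ and $\vartheta\in[-B',B']$. The posterior variances add, so this Bayes risk is $b^2R_{\rm N}(K)+v^2R_{\rm N}(B')$. Let $K\to\infty$, $b\uparrow s$, and $B'\uparrow B$. \qed

\subsection{Proof of Theorem~\ref{thm:noisy} (Noisy Annotations)}\label{app:noisy}

In this proof, $r=\min(1,H/m)$ and $\tau_n=\ip A\mu$.

\medskip
\noindent\textbf{STEP 1: Upper bound.}
Modify the procedure as follows. Replace $\hat g_1$ by the least squares fit $\hat\mu\in\cF$ on the first batch, set $\hat g_2=0$, and use
\[
F(\gamma)=I(\gamma)+\frac{\|\gamma\|_1}{\sqrt m},\qquad
I(\gamma)=\max_{h\in\cF}\frac{|\ip{A-\gamma}{h-\hat\mu}|}{1+\|h-\hat\mu\|_2/\sqrt r}.
\]
Given the corpus, the excess squared loss of $h$ on one annotation is bounded by four, has mean $\|h-\mu\|_2^2$, and has variance at most $16\|h-\mu\|_2^2$. Bernstein's inequality and a union bound give
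\[
\P\{\|\hat\mu-\mu\|_2^2>C(H+x)/m\mid\text{corpus}\}\le e^{-x}.
\]
Thus Equation~\eqref{eq:xi} holds with $\xi=1+\|\hat\mu-\mu\|_2/\sqrt r$. The last term of the estimator is conditionally unbiased for $\ip{\hat\gamma}\mu$, with variance at most $\|\hat\gamma\|_1^2/k$. Hence Equation~\eqref{eq:cond} holds as well.

Given the texts and the first batch, each ratio in $I(a)$ is the absolute value of a centered sub-Gaussian variable with variance proxy at most $r/n$. There are at most $e^H$ of them, so the conditional mean of $I(a)^2$ is at most $CrH/n$. Comparing $\hat\gamma$ with $A$ and with $a$, as in Appendix~\ref{app:upper}, gives
\[
\E[\xi^2\hat F^2]\le C\min\{1/m,\ s^2/m+rH/n\}.
\]
Honesty and the length bound follow as before.

\medskip
\noindent\textbf{STEP 2: Lower bound.}
Lemma~\ref{lem:two} holds with $\cF$ in place of $\cG$. The term $1/n$ follows as in Appendix~\ref{app:lower}. For $s^2/m$, take $a\equiv s$ and compare $\mu\equiv0$ with $\mu\equiv1/(2\sqrt m)$.

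It remains to obtain $\min(1/m,rH/n)$. This is $O(1/n)$ if $H$ is bounded or $m>H^2$, so assume that $H$ is large and $m\le H^2$. For a small constant $c_1$, use Lemma~\ref{lem:random} with
\[
q=\tfrac12,\qquad\lambda^2=c_1r,\qquad\epsilon^2=c_1\min\{1/(mr),H/n\},\qquad N=\lceil H^{12}\rceil .
\]
Then $\omega\le H^{-5}$, $m\lambda^2\le c_1H$, and $m\lambda^2\epsilon^2\le c_1^2$. Hence $\TV(\M_0,\M_\epsilon)\le Cc_1+o(1)$ as $H\to\infty$.

With $b=0$ in Equation~\eqref{eq:LR}, every instance and procedure satisfy
\[
\E_\theta\Lambda_\theta\le(1+\epsilon^2)^n(1+\lambda^2)^m\le e^{2c_1H}.
\]
Apply Markov's inequality and Lemma~\ref{lem:list} with $J=H/2$ and $M=\lfloor e^H\rfloor$. There is one list $z_1,\dots,z_M$ that imitates both priors up to $o(1)$. Let $\cF$ consist of the functions $\lambda(2z_i-1)$. The two targets are exactly $0$ and $\epsilon\lambda/2$, and $\epsilon^2\lambda^2=c_1^2\min(1/m,rH/n)$. Lemma~\ref{lem:two} completes the proof. \qed

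\subsection{Proof of Proposition~\ref{prop:dictionary} (Dictionary Rules)}\label{app:dictionary}

Let a text be empty with probability $1-r_j$. Otherwise, let it contain $j$ independent uniform words with independent fair signs. Define $\psi_\beta(y)=\prod_lu_l\beta_{w_l}$ on nonempty texts and $\psi_\beta=0$ on the empty text. Draw $\beta$ uniformly, and compare $a=0$ with
\[
a=(-1)^{(j-1)/2}\epsilon\,\psi_\beta,\qquad r_j\epsilon^2=c_1\min(1/m,d/n).
\]
Since $mr_j\ge1/40$, we have $\epsilon\le1$ for small $c_1$. Both experiments are balanced.

On nonempty texts, the variables $u_l\beta_{w_l}$ are independent fair signs. The last of them affects the majority only when the other $j-1$ are tied. Averaging over it shows that, under the alternative,
\[
\tau=r_j\epsilon\binom{j-1}{(j-1)/2}2^{-(j-1)}\ge\frac{r_j\epsilon}{\sqrt{2j}} .
\]

Reveal to the analyst the annotated indices, their texts, and the entries of $\beta$ for all words in those texts. This information determines the annotations and has the same law under both hypotheses. By Markov's inequality, with probability at least $0.95$ no more than $20mr_j$ annotated texts are nonempty. On that event, the fraction $\phi$ of revealed entries is at most $d^{-1/j}/2$.

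Condition on such information, and let $\beta,\beta'$ be independent completions of the dictionary. Their overlap is $Q=d^{-1}\sum_w\beta_w\beta'_w=\phi+X$, where $dX$ is a sum of at most $d$ independent fair signs. For an unannotated text, $\E[\psi_\beta\psi_{\beta'}\mid\beta,\beta']=r_jQ^j$. The conditional $\chi^2$ divergence of the remaining data therefore satisfies
\[
1+\chi^2\le(1+\epsilon^2)^{20mr_j}\,\E\exp\bigl(nr_j\epsilon^2|Q|^j\bigr).
\]
If $|X|\le\phi$, then $|Q|^j\le(2\phi)^j\le1/d$. Otherwise $|Q|^j\le Q^2\le4X^2$. Since $\E e^{tdX^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$,
\[
1+\chi^2\le e^{21c_1}(1-8c_1)^{-1/2}.
\]
For small $c_1$, the unconditional total variation is at most $1/2$. The argument of Lemma~\ref{lem:two}, applied to this design, gives an expected length of at least $0.4\,r_j\epsilon/\sqrt{2j}$ for some dictionary under $a=0$. \qed

\end{document}
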